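# A Finite-Sample Prékopa Theorem for Smoothing and Importance Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

By Prékopa's theorem, the logarithm of a marginal of a log-concave function is concave. Algorithms often replace this marginal by an importance sampling average over $K$ independent points, and thereby optimize the expected logarithm of that average. We prove that concavity survives for every $K$ if the proposal density $q$ on $\mathbb R^d$ is such that $q^{-1/d}$ is jointly convex in the parameter and the sample. Under mild regularity of $q$, this condition is also necessary for concavity to hold for all $K$ and all log-concave models. It covers Gaussian and Student proposals with a learned location and scalar scale. For centrally symmetric log-concave targets, we further show that every stationary point over all Gaussian proposals is a global maximum.

It follows that, on a convex Lipschitz objective, the biased gradient method of Bend, Mix and Release smoothing is exact stochastic gradient descent on a convex function. We also obtain a global rate for importance weighted variational inference over locations and scalar scales, for differentiable, concave and Lipschitz log-densities. A zero-temperature version of the argument shows that a plain rank-based evolution strategy minimizes convex Lipschitz functions with $O(d/\varepsilon^2)$ comparisons in expectation.

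## 1 Introduction

Many objectives in optimization and inference are logarithms of integrals. One example is the *Bend, Mix and Release* (BMR) smoothing of Scaman et al. [1],
$$f_{\gamma,\alpha}(x)=-\tfrac1\alpha\ln\mathbb E\big[e^{-\alpha f(x+\gamma X)}\big],\qquad X\sim\mathcal N(0,I),$$
which lies between randomized smoothing (RS) [2] and the Moreau envelope. Another is the marginal log-likelihood of a latent variable model. In both cases, convexity of the optimization problem comes from Prékopa's theorem [3].

In practice the integral is estimated from $K$ samples. The resulting gradient is biased, and [1] identifies this as the main obstacle to the analysis of its algorithm. The same gradient, however, is unbiased for
$$F_K(x)=-\frac1\alpha\,\mathbb E\ln\Big(\frac1K\sum_{k=1}^Ke^{-\alpha f(x+\gamma X_k)}\Big).\tag{1}$$
This observation underlies importance weighted variational inference [4, 5]. The question is therefore whether $F_K$ is convex when $f$ is.

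For $K=1$ each realization is convex, and for $K=\infty$ Prékopa's theorem applies. In between, neither argument is available. A realization is a soft minimum of $K$ shifted copies of $f$, and may have $K$ separate wells. Averaging need not remove them: with mirrored samples, the minimizer of a parabola can become a local maximum (Section 4).

This work proves that independent samples preserve convexity at every sample size and temperature, and determines the proposals for which this is true (Table 1).

Table 1: Objectives obtained from a log-concave integrand.

| Samples | In smoothing | In inference | Sampled gradient | Convex problem |
|---|---|---|---|---|
| $K=1$ | RS | Evidence lower bound | Unbiased | Known [2, 6, 7] |
| Exact integral | BMR | Log-evidence | Biased | Known [3] |
| $1<K<\infty$ | $F_K$ | Importance weighted bound | Unbiased | If $q^{-1/d}$ is convex (Theorem 2) |

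The closest earlier results concern $K=1$. Concavity of the evidence lower bound [6, 7] is the basis of global guarantees for variational inference [8]. For finite $K>1$, the convergence guarantees we know of concern stationary points [9]. The stochastic Prékopa–Leindler inequality of [10] is a different statement, about random log-concave envelopes and their rearrangements.

Our proofs borrow the exponential race, or Gumbel trick [11], the convexity of quantiles used in chance-constrained programming [12], and the Borell–Brascamp–Lieb inequality [13, 14]. For covariances, we adapt the proofs of the (B) theorem in [15, 16]. The new step is to express the objective, for all $K$ at once, through a single integral that inherits concavity from the target and the proposal, although their ratio need have none.

Section 2 states the inequalities, Section 3 applies them to three algorithms, and Section 4 gives counterexamples to natural extensions. Proofs are collected in the supplementary material.

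## 2 Finite-sample Prékopa inequalities

### 2.1 Notation and classical inequalities

A *target* is a measurable $p:\mathbb R^d\to[0,\infty)$ with $0<\int p<\infty$. A *proposal* is an everywhere positive probability density $q$ on $\mathbb R^d$. Given an open convex set $\Theta\subset\mathbb R^n$, a *log-concave model* is a family of targets such that $(\theta,y)\mapsto p_\theta(y)$ is log-concave. Concave functions may take the value $-\infty$, and convex functions the value $+\infty$.

We use two classical results.

**(P)** [3] Marginals of log-concave functions are log-concave.

**(BBL)** [13, 14] Let $\lambda\in(0,1)$ and let $h_0,h_1,h\ge0$ be integrable on $\mathbb R^d$. Suppose that
$$h((1-\lambda)y_0+\lambda y_1)^{-1/d}\le(1-\lambda)h_0(y_0)^{-1/d}+\lambda h_1(y_1)^{-1/d}$$
whenever $h_0(y_0)h_1(y_1)>0$. Then $\int h\ge\min\{\int h_0,\int h_1\}$.

### 2.2 The main inequality

**Definition 1** ($K$-sample bound). For $Y_1,\dots,Y_K$ independent with density $q$, let
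$$\mathcal L_K(p,q)=\mathbb E\ln\Big(\frac1K\sum_{k=1}^K\frac{p(Y_k)}{q(Y_k)}\Big).$$

By Jensen's inequality, $\mathcal L_1\le\mathcal L_K\le\ln\int p$. If $\mathcal L_1>-\infty$, the law of large numbers and Fatou's lemma give $\mathcal L_K\to\ln\int p$.

**Theorem 1** (Finite-sample Prékopa–Leindler inequality). *Let $\lambda\in(0,1)$, let $p_0,p_1,p$ be targets and let $q_0,q_1,q$ be proposals. Assume that, for all $y_0,y_1\in\mathbb R^d$ and $y=(1-\lambda)y_0+\lambda y_1$,*
$$p(y)\ge p_0(y_0)^{1-\lambda}p_1(y_1)^{\lambda},\qquad q(y)^{-1/d}\le(1-\lambda)q_0(y_0)^{-1/d}+\lambda q_1(y_1)^{-1/d}.$$
*Then, for every $K\ge1$,*
$$\mathcal L_K(p,q)\ge(1-\lambda)\mathcal L_K(p_0,q_0)+\lambda\mathcal L_K(p_1,q_1).$$

The proof rests on two properties of the function
$$H(a,b)=b\,(1-e^{-a/b}),\qquad a\ge0,\ b>0.$$

**Lemma 1** (Quantile representation). *Let $G(t)=\int H(e^tp(y),q(y))\,dy$ and $Q(u)=\inf\{t:G(t)\ge u\}$. For a constant $c_K$ depending only on $K$,*
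$$\mathcal L_K(p,q)=c_K-\int_0^1Q(u)\,K(1-u)^{K-1}\,du.\tag{2}$$

**Lemma 2.** *For every $d\ge1$, the function $(x,y)\mapsto H(x^{-d},y^{-d})^{-1/d}$ is convex on $(0,\infty)^2$ and nondecreasing in each variable.*

Apart from the constant, the sample size enters Eq. (2) only through a nonnegative weight. Convexity of each quantile $Q(u)$ therefore settles all values of $K$ together.

### 2.3 Which proposals preserve concavity

The exponent $-1/d$ in Theorem 1 is exact.

**Theorem 2** (Characterization). *Let $(q_\theta)_{\theta\in\Theta}$ be proposals, and consider the following statements.*

1. *The function $(\theta,y)\mapsto q_\theta(y)^{-1/d}$ is convex.*
2. *For every $K$ and every log-concave model, $\theta\mapsto\mathcal L_K(p_\theta,q_\theta)$ is concave.*

*Statement 1 implies statement 2. The converse holds if $q$ is jointly continuous and each $q_\theta$ is bounded and has a finite moment of some positive order.*

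Call a bounded proposal $\varphi$ *admissible* if $\varphi^{-1/d}$ is convex. Positive log-concave densities are admissible, and so are all Student densities. The family
$$q_{m,\sigma}(y)=\sigma^{-d}\varphi\big((y-m)/\sigma\big),\qquad m\in\mathbb R^d,\ \sigma>0,\tag{3}$$
then satisfies statement 1, because $q_{m,\sigma}(y)^{-1/d}$ is the perspective of $\varphi^{-1/d}$ at $(y-m,\sigma)$. For log-concave models, the bound is thus *jointly* concave in the model parameters, the location and the scale.

### 2.4 Nested sampling and moments

For log-concave proposals, the result extends to sampling trees and to other means than the geometric one. Write $\xi_j=(\theta,y_1,\dots,y_j)$. For $1\le j\le J$, let $p_j(\xi_j)\ge0$ be a factor and $q_j(y_j\mid\xi_{j-1})$ a proposal. Set $\hat Z_J=1$ and
$$\hat Z_{j-1}(\xi)=\frac1{K_j}\sum_{k=1}^{K_j}\frac{p_j(\xi,Y_k)}{q_j(Y_k\mid\xi)}\,\hat Z_j^{(k)}(\xi,Y_k),\qquad Y_k\sim q_j(\cdot\mid\xi),$$
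where the $K_j$ terms use independent randomness.

**Theorem 3.** *Assume that all $p_j$ and $q_j$ are log-concave in $\xi_j$, and that $\int\prod_jp_j\,dy_1\cdots dy_J<\infty$ for every $\theta$. Then, for all $K_1,\dots,K_J$, the functions*
$$\theta\mapsto\mathbb E\ln\hat Z_0(\theta)\qquad\text{and}\qquad\theta\mapsto\tfrac1s\ln\mathbb E\big[\hat Z_0(\theta)^s\big]\quad(s\le1,\ s\ne0)$$
*are concave.*

### 2.5 Full covariance matrices

For $K=1$, the bound is concave in the Cholesky factor of a Gaussian proposal [6]. This can fail for larger $K$ (Section 4). For symmetric targets, concavity holds instead along the curves $\Sigma_r=Ce^{2rA}C^\top$, with $C$ invertible and $A$ symmetric. These are the geodesics of the affine-invariant metric, and any two positive definite matrices are joined by one.

**Theorem 4** (Finite-sample (B) theorem). *If $p$ is an even log-concave target, then $r\mapsto\mathcal L_K(p,\mathcal N(0,\Sigma_r))$ is concave for every $K$ and every such curve.*

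**Corollary 1.** *Let $p$ be a log-concave target that is symmetric about some point. If $(m,\Sigma)\mapsto\mathcal L_K(p,\mathcal N(m,\Sigma))$ is finite and differentiable with zero gradient at $(m_*,\Sigma_*)$, then $(m_*,\Sigma_*)$ is a global maximizer.*

## 3 Application to first-order and zeroth-order optimization

### 3.1 Gradient descent on the BMR smoothing

The algorithm BMR-GD of [1] starts from $x_0=0$. At each step, it draws $Y_k=x_t+\gamma X_k$ for $k\le K$ and sets
$$x_{t+1}=x_t-\eta g_t,\qquad g_t=\frac{\sum_ke^{-\alpha f(Y_k)}\nabla f(Y_k)}{\sum_ke^{-\alpha f(Y_k)}}.$$

**Proposition 1.** *Let $\alpha,\gamma>0$, $K\ge1$ and $f:\mathbb R^d\to\mathbb R$.*

1. *If $f-\frac\mu2\|\cdot\|^2$ is convex for some real $\mu>-1/(\alpha\gamma^2)$, then $F_K-\frac{\mu'}2\|\cdot\|^2$ is convex, where $\mu'=\mu/(1+\alpha\gamma^2\mu)$.*
2. *If $f$ is $L$-Lipschitz, then $f_{\gamma,\alpha}\le F_K\le F_1$, $\|g_t\|\le L$ and $\mathbb E[g_t\mid x_t]=\nabla F_K(x_t)$.*
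3. *If $f$ is convex and $L$-Lipschitz and $\eta=R/(L\sqrt T)$, then $\bar x=\frac1T\sum_{t<T}x_t$ satisfies*
$$\mathbb E F_K(\bar x)-\min_{\|x\|\le R}F_K(x)\le LR/\sqrt T.$$

On convex objectives, the bias therefore has an exact description: it replaces BMR by another convex function, located between BMR and RS. The rate for that function does not depend on $K$, $\alpha$, $\gamma$ or $d$. The first item also covers weakly convex objectives, and $\mu'$ is the curvature bound of the Moreau envelope with parameter $\alpha\gamma^2$.

### 3.2 Importance weighted variational inference

Let $p_\beta(y)=e^{-V(\beta,y)}$ be targets, take the proposals of Eq. (3), and write $\theta=(\beta,m,\sigma)$. The usual algorithm [4, 5] draws $X_1,\dots,X_K$ from $\varphi$ and ascends the gradient in $\theta$ of
$$\ln\frac1K\sum_k\frac{\sigma^de^{-V(\beta,m+\sigma X_k)}}{\varphi(X_k)}.\tag{4}$$

**Proposition 2.** *Let $V$ be convex, differentiable and $L$-Lipschitz, and let $\varphi$ be admissible with a finite second moment. Let $\mathcal C\subset\{\sigma\ge\sigma_0\}$, with $\sigma_0>0$, be a compact convex set of diameter $D$. Put*
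$$M^2=2L^2\big(1+\mathbb E\max_k\|X_k\|^2\big)+2d^2/\sigma_0^2.$$
*After $T$ steps of size $D/(M\sqrt T)$ projected on $\mathcal C$, the average iterate $\bar\theta$ satisfies*
$$\max_{\mathcal C}\mathcal L_K-\mathbb E\,\mathcal L_K(\bar\theta)\le DM/\sqrt T.$$

This applies, for instance, to Bayesian logistic regression with independent logistic priors. For Gaussian $\varphi$, the dependence on $K$ is logarithmic, since $\mathbb E\max_k\|X_k\|^2=O(d+\ln K)$.

### 3.3 Evolution strategies

Remark 2 of [1] suggests that evolution strategies are first-order methods on suitable smoothings. The zero-temperature analogues of the quantiles in Lemma 1 are the quantiles of $f(x+\gamma X)$, which are convex in $x$ when $f$ is. They turn this suggestion into a rate for rank-based strategies [17].

Fix weights $w_1\ge\dots\ge w_K$, not all equal. Sort $K$ independent standard Gaussian vectors by increasing value of $f(x_t+\gamma X_k)$, breaking ties at random, and set
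$$x_0=0,\qquad x_{t+1}=\Pi\Big(x_t+\eta\sum_kw_kX_{(k)}\Big),\tag{5}$$
where $\Pi$ projects on the centered ball of radius $R$. Let $c_w=-\sum_kw_k\mathbb E N_{(k)}>0$, where $N_{(1)}\le\dots\le N_{(K)}$ are standard normal order statistics. This is the classical progress coefficient of the strategy on a linear function [18].

**Theorem 5.** *Let $f$ be convex and $L$-Lipschitz, with a minimizer $x^*$ of norm at most $R$, and let $0<\varepsilon\le LR$. Choose*
$$z=\sqrt{2\ln\frac{15KLR}\varepsilon},\qquad0<\gamma\le\frac{\varepsilon}{2L(\sqrt{2d}+2z)},\qquad\eta=\frac{c_w\varepsilon}{12L(d+K)\|w\|^2}.$$
*The first time $T_\varepsilon$ at which $f(x_t)\le f(x^*)+\varepsilon$ satisfies*
$$\mathbb E T_\varepsilon\le48\,\frac{(d+K)\|w\|^2}{c_w^2}\Big(\frac{LR}\varepsilon\Big)^2.$$
*For $w_k=K+1-2k$, this is at most $48\pi(1+d/K)(LR/\varepsilon)^2$.*

With $K=2$, a step uses one comparison, and one more keeps track of the best iterate. The total of $O(dL^2R^2/\varepsilon^2)$ comparisons equals the rate of two-point methods that observe function values [19]. Lower bounds for exact values are studied in [20].

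**Remark 1.** Related analyses of rank-based strategies treat scaling-invariant or quadratic objectives [21, 22], and [23] treats Lipschitz convex objectives through gradient estimates. Normals to sublevel sets can also be reconstructed by bisection, in the manner of [24], so we do not claim that the polynomial dependence is new for comparison oracles. The content of Theorem 5 is that the plain update (5) attains it, with no logarithmic factor.

## 4 Counterexamples

**Proposition 3.** *The following extensions are false.*

1. *(Dependent samples.) Take $d=1$, $f(y)=y^2/2$, $\gamma=1$, $K=2$ and $X_2=-X_1$ in Eq. (1). For $\alpha>1$, the origin is a strict local maximum.*
2. *(Higher moments.) For every $s>1$, the conclusion of Theorem 3 fails for an example with $J=1$ and $K_1=2$.*
3. *(Matrix scales.) Let $d\ge2$ and $p(y)=e^{-\|y\|}$. For all sufficiently large $K$, the function $c\mapsto\mathcal L_K(p,\mathcal N(0,\operatorname{diag}(c)^2))$ is not concave on $(0,\infty)^d$.*

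## 5 Conclusion

Prékopa's theorem remains true in expectation when the integral is replaced by an average of finitely many independent importance samples. Among regular proposals, this happens exactly when $q^{-1/d}$ is jointly convex. Self-normalized gradient methods on log-concave problems can then be analyzed as exact stochastic convex optimization.

We do not know whether Corollary 1 holds without symmetry. We also make no claim about how fast $\mathcal L_K$ approaches the exact integral, which may require very many samples in high dimension.

## Broader Impact

The results are theoretical. One practical lesson is that mirrored sampling, a common variance reduction device, can destroy the convexity that independent sampling preserves.

# Supplementary Material

The proofs follow the order of the statements.

**Proof of Lemma 1.** Let $v_k=p(Y_k)/q(Y_k)$, and let $E,E_1,\dots,E_K$ be standard exponential variables, independent of each other and of the $Y_k$. Put $S_k=\ln E_k-\ln v_k\in(-\infty,\infty]$. The $S_k$ are independent, and
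$$\mathbb P(S_k\le t)=\mathbb E\big[1-e^{-e^tv_k}\big]=G(t).$$
Hence $\min_kS_k$ is distributed as $Q$ evaluated at the minimum of $K$ independent uniform variables. That minimum has density $K(1-u)^{K-1}$.

Given the $v_k$, the variable $\min_kE_k/v_k$ is exponential with rate $\sum_kv_k$, and is infinite if the rate is zero. So $\min_kS_k$ is also distributed as $\ln E-\ln\sum_kv_k$. Its negative part is integrable because $\mathbb Ev_k<\infty$. Taking expectations gives Eq. (2) with $c_K=\mathbb E\ln E-\ln K$. ∎

**Proof of Lemma 2.** For $v>0$, let $\tau(v)=v/(e^v-1)\in(0,1)$. Differentiation and the inequality $\tau+\frac v2=\frac v2\coth\frac v2\ge1$ give
$$v\tau'=-\tau(v+\tau-1),\qquad v+\tau-1\ge1-\tau>0.\tag{6}$$
The function in the lemma equals $y\,\chi(x/y)$, where $\chi(r)=(1-e^{-r^{-d}})^{-1/d}$. With $v=r^{-d}$ we have $r\partial_r=-d\,v\partial_v$. Therefore
$$\frac{r\chi'}\chi=\tau,\qquad\frac{r^2\chi''}\chi=\tau^2-\tau+d\,\tau(v+\tau-1)\ge(d-1)\tau(1-\tau)\ge0.$$
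So $\chi$ is convex, and so is its perspective $y\chi(x/y)$. The partial derivatives of the latter are $\chi'>0$ and $\chi-r\chi'=(1-\tau)\chi>0$. ∎

We record another consequence of Eq. (6). The function
$$\psi(a,b)=\ln H(e^a,e^b)=b+\ln\big(1-e^{-e^{a-b}}\big)\tag{7}$$
has $\partial_a\psi=\tau$ and $\partial_b\psi=1-\tau$, where $\tau=\tau(e^{a-b})$. It is concave, increasing in both variables, and has bounded first and second derivatives.

**Proof of Theorem 1.** Let $G_0,G_1,G$ and $Q_0,Q_1,Q$ be associated with the three pairs as in Lemma 1. Fix $t_0,t_1\in\mathbb R$ and put $t=(1-\lambda)t_0+\lambda t_1$.

If $p_0(y_0)p_1(y_1)>0$, the assumption on the targets and the arithmetic–geometric mean inequality give
$$(e^tp(y))^{-1/d}\le(1-\lambda)(e^{t_0}p_0(y_0))^{-1/d}+\lambda(e^{t_1}p_1(y_1))^{-1/d}.$$
The proposals satisfy the same inequality by assumption. By the monotonicity and then the convexity in Lemma 2, the functions $h_i=H(e^{t_i}p_i,q_i)$ and $h=H(e^tp,q)$ satisfy the hypothesis of (BBL). They are integrable because $H(a,b)\le b$. Hence
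$$G(t)\ge\min\{G_0(t_0),G_1(t_1)\}.\tag{8}$$

Let $u\in(0,1)$. If $Q_0(u)$ and $Q_1(u)$ are finite, take $t_i=Q_i(u)$. Right-continuity gives $G_i(t_i)\ge u$, so Eq. (8) yields
$$Q(u)\le(1-\lambda)Q_0(u)+\lambda Q_1(u).\tag{9}$$
This is trivial if either quantile is infinite. Integrating against $K(1-u)^{K-1}$ and applying Lemma 1 proves the theorem. ∎

The step from Eq. (8) to Eq. (9) also proves the following fact, which we use repeatedly.

**(Q)** If $\mathbb P(S_\theta\le t)$ is log-concave in $(\theta,t)$, then every quantile of $S_\theta$ is convex in $\theta$.

**Proof of Theorem 2.** The direct implication is Theorem 1 applied along segments of $\Theta$.

For the converse, first consider a single continuous bounded proposal $q$ with a finite moment of positive order. Fix $c\in\mathbb R^d$ and let $D_K=\min_k\|Y_k-c\|$. If $\nu(r)$ is the $q$-measure of the ball $B(c,r)$, then
$$\mathbb ED_K=\int_0^\infty(1-\nu(r))^K\,dr.$$
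By Markov's inequality, this is finite for all $K$ at least some $K_0$.

*Low temperature.* Let $\alpha\ge1$ and $K\ge K_0$. Keeping only the nearest sample gives a lower bound on $\mathcal L_K$. The inequality $e^{-\alpha\|Y_k-c\|}\le e^{-(\alpha-1)D_K}e^{-\|Y_k-c\|}$ and Jensen's inequality give an upper bound. Together,
$$-\alpha\mathbb ED_K-\ln(K\sup q)\le\mathcal L_K(e^{-\alpha\|\cdot-c\|},q)\le-(\alpha-1)\mathbb ED_K+\ln\int e^{-\|y\|}dy.$$
Therefore
$$\lim_{\alpha\to\infty}-\tfrac1\alpha\mathcal L_K(e^{-\alpha\|\cdot-c\|},q)=\mathbb ED_K.\tag{10}$$

*Many samples.* Let $b_d$ be the volume of the unit ball. By continuity and positivity of $q$, the ratio $\nu(r)/r^d$ tends to $b_dq(c)$ as $r\to0$, and is bounded below on $(0,1]$ by a positive constant. The range $r>1$ contributes at most $(1-\nu(1))^{K-K_0}\mathbb ED_{K_0}$ to $\mathbb ED_K$. On the range $r\le1$, substitute $r=sK^{-1/d}$ and use dominated convergence. This gives
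$$\lim_{K\to\infty}K^{1/d}\,\mathbb ED_K=\int_0^\infty e^{-b_dq(c)s^d}ds=\Gamma(1+1/d)\,(b_dq(c))^{-1/d}.\tag{11}$$

*Conclusion.* Assume statement 2. Take $(\theta_0,y_0)$ and $(\theta_1,y_1)$ with $\theta_0\ne\theta_1$, and choose an affine map $c$ with $c(\theta_i)=y_i$. The model $p_\theta(y)=e^{-\alpha\|y-c(\theta)\|}$ is log-concave. Write the concavity inequality at $\theta_0$, $\theta_1$ and a point between them, and pass to the limits (10) and (11). We find that $q^{-1/d}$ satisfies the convexity inequality between $(\theta_0,y_0)$ and $(\theta_1,y_1)$. The case $\theta_0=\theta_1$ follows by continuity. ∎

**Proof of Theorem 3.** Let $P_j(\xi,t)=1-\mathbb E\exp(-e^t\hat Z_j(\xi))$. We show by backward induction that $P_j$ is log-concave in $(\xi,t)$. For $j=J$, we have $\ln P_J=\psi(t,0)$, which is concave.

Suppose that $P_j$ is log-concave. The function
$$e^bP_j(\xi,y,a-b)=\mathbb E\,H\big(e^a\hat Z_j(\xi,y),e^b\big)$$
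is log-concave in all its variables, and the right-hand side shows that it is nondecreasing in $a$ and $b$. It therefore stays log-concave after substituting the concave functions $a=t+\ln p_j$ and $b=\ln q_j$, with the value zero where $p_j=0$. By (P),
$$\tilde G(\xi,t)=\int q_j\,P_j\big(\xi,y,t+\ln p_j-\ln q_j\big)\,dy$$
is log-concave.

Write $K=K_j$. By independence,
$$P_{j-1}(\xi,t)=1-\big(1-\tilde G(\xi,t-\ln K)\big)^K.$$
The derivative of $\ln(1-(1-u)^K)$ with respect to $\ln u$ equals $K/\sum_{i=0}^{K-1}(1-u)^{-i}$, which is positive and nonincreasing. So $\ln P_{j-1}$ is a concave increasing function of a concave function. This completes the induction.

Now $P_0(\theta,\cdot)$ is the distribution function of $S_\theta=\ln E-\ln\hat Z_0(\theta)$, where $E$ is an independent standard exponential variable. By (Q), its quantiles $Q(\theta,u)$ are convex in $\theta$. Hence
$$\mathbb E\ln\hat Z_0=\mathbb E\ln E-\int_0^1Q(\theta,u)\,du$$
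is concave. For $s<1$, we have $\mathbb Ee^{-sS_\theta}=\Gamma(1-s)\,\mathbb E\hat Z_0^s$. There are three cases.

- If $s<0$, then $\mathbb Ee^{-sS_\theta}=\int_0^1e^{|s|Q(\theta,u)}du$ is log-convex by Hölder's inequality.
- If $0<s<1$, then $\mathbb Ee^{-sS_\theta}=s\int e^{-st}P_0(\theta,t)\,dt$ is log-concave by (P).
- If $s=1$, then $\mathbb E\hat Z_0=\int\prod_jp_j$ is log-concave by (P).

In each case, $\frac1s\ln\mathbb E\hat Z_0^s$ is concave. ∎

**Proof of Theorem 4.** We use the boundary Poincaré inequality of [25], applied to the unit ball as in [16].

**(S)** Let $d\ge2$, let $v$ be smooth and convex on $\mathbb R^d$, and let $g$ be smooth on the unit sphere $\mathbb S$ with $\int_{\mathbb S}ge^{-v}=0$. Then
$$\int_{\mathbb S}\big(d-1-\langle\nabla v(x),x\rangle\big)g^2e^{-v}\le\int_{\mathbb S}\|\nabla_{\mathbb S}g\|^2e^{-v}.$$

*Step 1: reductions.* A linear change of variables reduces to $C=I$. Let $q_r$ be the density of $\mathcal N(0,e^{2rA})$. By Lemma 1 and (Q), it suffices to show that
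$$G(r,t)=\int H(e^tp,q_r)$$
is log-concave on $\mathbb R^2$.

The convolutions $p*\mathcal N(0,I/n)$ are smooth, positive, even and log-concave, and converge to $p$ almost everywhere. Since $H(e^tp,q_r)\le q_r$, dominated convergence lets us assume that $p=e^{-V}$ with $V$ smooth, even and convex.

Because $H$ is homogeneous of degree one, the substitution $y\mapsto e^{r_0A}y$ moves any $r_0$ to zero and preserves these assumptions. We may also rescale $A$, possibly to zero. It is thus enough to prove, for all $t_0,t_1$, that $r\mapsto-\ln\int e^{-W(r,y)}dy$ has a nonnegative second derivative at $r=0$, where
$$W=-\psi(a,b),\qquad a=t_0+rt_1-V(y),\qquad b=\ln q_r(y).$$

The first two derivatives of $W$ in $r$ grow at most polynomially in $y$, locally uniformly in $r$, and $e^{-W}\le q_r$. We may therefore differentiate under the integral. With $\pi\propto e^{-W(0,\cdot)}$, the second derivative is
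$$\mathcal D=\mathbb E_\pi[\partial_r^2W]-\operatorname{Var}_\pi(\partial_rW).$$
From now on everything is evaluated at $r=0$. We write $\tau=\partial_a\psi$ and $\kappa=\partial_b\psi=1-\tau$, both viewed as functions of $y$.

*Step 2: a weighted Poincaré inequality.* We claim that every odd $h\in C_c^\infty(\mathbb R^d)$ satisfies
$$\mathbb E_\pi[\kappa h^2]\le\mathbb E_\pi\|\nabla h\|^2.\tag{12}$$

Let $\rho=\|y\|$, so that $\partial_\rho W=\tau\,\partial_\rho V+\kappa\rho$. Along each ray, use $(\partial_\rho h)^2\ge\partial_\rho(h^2)/\rho-h^2/\rho^2$ and integrate by parts against $e^{-W}\rho^{d-1}d\rho$. There is no boundary term, since $h=O(\rho)$ at the origin. We obtain
$$\mathbb E_\pi(\partial_\rho h)^2\ge\mathbb E_\pi\Big[h^2\Big(\kappa+\frac{\tau\,\partial_\rho V}\rho-\frac{d-1}{\rho^2}\Big)\Big].\tag{13}$$
For $d=1$ this proves the claim, because $\partial_\rho V\ge0$.

For $d\ge2$, fix $\rho$ and let $b_\rho$ be the constant value of $b$ on the sphere of radius $\rho$. Define, for $x\in\mathbb R^d$,
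$$v(x)=-\psi\big(t_0-V(\rho x),b_\rho\big).$$
This function is even. It is convex because $\psi$ is concave and increasing in its first variable. On $\mathbb S$, it equals $W(0,\rho x)$ and satisfies $\langle\nabla v(x),x\rangle=\rho\tau\,\partial_\rho V$. The function $g(x)=h(\rho x)$ is odd, so (S) applies. Multiplying by $\rho^{d-3}$ and integrating over $\rho$ gives
$$\mathbb E_\pi\big[\|\nabla h\|^2-(\partial_\rho h)^2\big]\ge\mathbb E_\pi\Big[h^2\Big(\frac{d-1}{\rho^2}-\frac{\tau\,\partial_\rho V}\rho\Big)\Big].$$
Adding Eq. (13) proves Eq. (12).

*Step 3: duality.* Let $\mathcal Au=\Delta u-\langle\nabla W,\nabla u\rangle$. The functions $\mathcal Au$ with $u\in C_c^\infty$ are dense among the centered functions of $L^2(\pi)$. Indeed, a function $h$ orthogonal to all of them is smooth by elliptic regularity and solves $\mathcal Ah=0$. For every cutoff function $\zeta$, we then have $\mathbb E_\pi\|\nabla(\zeta h)\|^2=\mathbb E_\pi[h^2\|\nabla\zeta\|^2]$. Letting $\zeta\uparrow1$ with $\|\nabla\zeta\|_\infty\to0$ shows that $h$ is constant.

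Since $W$ and $\partial_rW$ are even in $y$, it follows that
$$\operatorname{Var}_\pi(\partial_rW)=\sup_{u\text{ even}}\ \mathbb E_\pi\big[2\,\partial_rW\,\mathcal Au-(\mathcal Au)^2\big].$$
Integration by parts gives
$$\mathbb E_\pi[\partial_rW\,\mathcal Au]=-\mathbb E_\pi\langle\nabla\partial_rW,\nabla u\rangle,\qquad\mathbb E_\pi(\mathcal Au)^2=\mathbb E_\pi\big[\|\nabla^2u\|_F^2+\nabla u^\top\nabla^2W\,\nabla u\big].$$
Write $D^2W[e]$ for the second derivative of $W$ in the variables $(r,y)$ along the direction $e$. The last two displays yield
$$\mathcal D=\inf_{u\text{ even}}\ \mathbb E_\pi\big[D^2W[(1,\nabla u)]+\|\nabla^2u\|_F^2\big].\tag{14}$$

*Step 4: conclusion.* Since $\psi$ and $a$ are concave and $\tau\ge0$, the chain rule gives $D^2W\ge-\kappa D^2b$. For every $U\in\mathbb R^d$,
$$-D^2b[(1,U)]=\|U\|^2-4\langle U,Ay\rangle+2\|Ay\|^2=2\|U-Ay\|^2-\|U\|^2\ge-\|U\|^2.$$
The expectation in Eq. (14) is therefore at least
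$$\sum_i\mathbb E_\pi\big[\|\nabla\partial_iu\|^2-\kappa(\partial_iu)^2\big].$$
Each $\partial_iu$ is odd, so this sum is nonnegative by Eq. (12). Hence $\mathcal D\ge0$. ∎

**Proof of Corollary 1.** Translate so that $p$ is even, and write $\ell(m,\Sigma)$ for the bound. By Theorem 2 it is concave in $m$. It is also even in $m$, so $\ell(m,\Sigma)\le\ell(0,\Sigma)$ for all $m$ and $\Sigma$. Stationarity and concavity in $m$ give $\ell(m_*,\Sigma_*)=\ell(0,\Sigma_*)$.

Given $\Sigma$, take a geodesic with $\Sigma_0=\Sigma_*$ and $\Sigma_1=\Sigma$, and put $j(r)=\ell(0,\Sigma_r)$. As $r\downarrow0$, stationarity gives
$$j(-r)\ge\ell(m_*,\Sigma_{-r})=j(0)+o(r).$$
By Theorem 4, $j(1)\le j(0)+(j(0)-j(-r))/r$. Letting $r\downarrow0$ yields $j(1)\le j(0)$. Thus $\ell(m,\Sigma)\le\ell(m_*,\Sigma_*)$ for every $m$. ∎

**Proof of Proposition 1.** Let $q_x$ be the density of $\mathcal N(x,\gamma^2I)$, and set
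$$p_x(y)=q_x(y)\exp\big(-\alpha f(y)+\alpha\mu'\|x\|^2/2\big).$$
With $\delta=\alpha\gamma^2$, completing the square gives
$$-\frac1\alpha\ln p_x(y)=f(y)-\frac\mu2\|y\|^2+\frac{1+\delta\mu}{2\delta}\Big\|y-\frac x{1+\delta\mu}\Big\|^2+\text{const}.$$
This is jointly convex, and strongly convex in $y$, so $(p_x)$ is a log-concave model. Since $\mathcal L_K(p_x,q_x)=-\alpha\big(F_K(x)-\frac{\mu'}2\|x\|^2\big)$, item 1 follows from Theorem 2.

The inequalities between the smoothings in item 2 are Jensen's inequality. The random function averaged in Eq. (1), including the factor $-1/\alpha$, is $L$-Lipschitz. By Rademacher's theorem it is almost surely differentiable at $x_t$, with gradient $g_t$. Dominated convergence gives unbiasedness.

For item 3, let $\|x\|\le R$. By convexity of $F_K$ and item 2,
$$\mathbb E\|x_{t+1}-x\|^2\le\mathbb E\|x_t-x\|^2-2\eta\,\mathbb E[F_K(x_t)-F_K(x)]+\eta^2L^2.$$
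Summing over $t$ and using convexity again, we get
$$\mathbb EF_K(\bar x)-F_K(x)\le\frac{R^2}{2\eta T}+\frac{\eta L^2}2=\frac{LR}{\sqrt T}.\qquad∎$$

**Proof of Proposition 2.** The bound is finite, since $\mathcal L_K\ge\mathcal L_1$, $V$ is Lipschitz and $\varphi$ is bounded. It is concave by Theorem 2.

The gradient of Eq. (4) is a convex combination of the vectors
$$\big(-\nabla_\beta V,\ -\nabla_yV,\ -\langle\nabla_yV,X_k\rangle+d/\sigma\big),$$
evaluated at $(\beta,m+\sigma X_k)$. Its norm is at most $L(1+\max_k\|X_k\|^2)^{1/2}+d/\sigma$. So it is unbiased by dominated convergence, and its second moment on $\mathcal C$ is at most $M^2$. Since projection on $\mathcal C$ is nonexpansive, the last computation of the previous proof applies to $-\mathcal L_K$, with $(D,M)$ in place of $(R,L)$. ∎

**Proof of Theorem 5.** Let $\Phi$ be the standard normal distribution function and $\mathcal I=\Phi'\circ\Phi^{-1}$. We use Gaussian isoperimetry [26]: the $r$-neighborhood of a set of standard Gaussian measure at least $u$ has measure at least $\Phi(\Phi^{-1}(u)+r)$.

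Fix an iterate $x$ with $f(x)>f(x^*)+\varepsilon$, and put $S=\sum_kw_kX_{(k)}$.

*Step 1: the expected step.* Let $U_k$ be the quantile level of $f(x+\gamma X_k)$, randomized uniformly within atoms. The $U_k$ are independent and uniform, and ranking by them implements the random tie-breaking. Conditioning on one sample gives $\mathbb ES=\mathbb E[X_1\omega(U_1)]$, where
$$\omega(u)=K\sum_kw_k\binom{K-1}{k-1}u^{k-1}(1-u)^{K-k}.$$
The function $\varrho=-\omega'$ equals $K\sum_{k<K}(w_k-w_{k+1})B_k$, where $B_k$ is the $\mathrm{Beta}(k,K-k)$ density. In particular $\varrho\ge0$. Since $\mathbb EX_1=0$,
$$\mathbb ES=\int_0^1\varrho(u)\,s_u\,du,\qquad s_u=\mathbb E\big[X_1\mathbf 1\{U_1\le u\}\big].\tag{15}$$
Among events of probability $u$, a half-space maximizes the integral of a linear form, so $\|s_u\|\le\mathcal I(u)$. Applying Eq. (15) to a linear function shows that $c_w=\int\varrho\,\mathcal I$.

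*Step 2: central quantiles.* Let $G(x,t)=\mathbb P(f(x+\gamma X)\le t)$, with quantiles $Q(x,u)$. By (P), $G$ is log-concave, so $Q(\cdot,u)$ is convex by (Q).

Let $u\in[\Phi(-z),\Phi(z)]$. The subgradient inequality at $x$ gives $Q(x,u)\ge f(x)-\gamma Lz$. Markov's inequality and isoperimetry give $\mathbb P(\|X\|\le\sqrt{2d}+z)\ge\Phi(z)$, so $Q(x^*,u)\le f(x^*)+\gamma L(\sqrt{2d}+z)$. With $t=Q(x,u)$, the choice of $\gamma$ therefore yields
$$Q(x^*,u)\le t-\varepsilon/2.$$
In particular $t>f(x^*)$, so the level set $\{f=t\}$ has measure zero. Thus $G(x,t)=u$ and $s_u=\gamma\nabla_xG(x,t)$.

Let $x_r=x+r(x^*-x)$ for $r\in[0,1]$. Convexity of the quantile gives $G(x_r,t-r\varepsilon/2)\ge u$. Since $f$ is $L$-Lipschitz, isoperimetry implies
$$G(x_r,t)\ge\Phi\Big(\Phi^{-1}(u)+\frac{r\varepsilon}{2\gamma L}\Big).$$
Both sides equal $u$ at $r=0$. Comparing their derivatives there, we obtain
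$$\langle s_u,x^*-x\rangle\ge\frac\varepsilon{2L}\,\mathcal I(u).\tag{16}$$

*Step 3: extreme quantiles.* By concavity, $\mathcal I(u)\ge2u(1-u)/\sqrt{2\pi}$. Moreover,
$$\int_0^1u(1-u)B_k(u)\,du=\frac{k(K-k)}{K(K+1)}\ge\frac1{3K}.$$
Hence $\int\varrho\le\frac{3K}2\sqrt{2\pi}\,c_w$. Outside $[\Phi(-z),\Phi(z)]$, we have $\mathcal I\le e^{-z^2/2}/\sqrt{2\pi}$. This range thus contributes at most
$$\frac{3K}2e^{-z^2/2}c_w=\frac{\varepsilon c_w}{10LR}$$
to $\int\varrho\,\mathcal I$. On it we use the bound $\langle s_u,x^*-x\rangle\ge-2R\,\mathcal I(u)$. Together with Eq. (16) and $\varepsilon\le LR$, this gives
$$\langle\mathbb ES,x^*-x\rangle\ge\frac{\varepsilon c_w}{2L}-\frac{\varepsilon c_w}{10LR}\Big(\frac\varepsilon{2L}+2R\Big)\ge\frac{\varepsilon c_w}{4L}.$$

*Step 4: the hitting time.* The operator norm of a $d\times K$ standard Gaussian matrix has mean at most $\sqrt d+\sqrt K$ [27], and variance at most one by the Gaussian Poincaré inequality. Permuting columns does not change this norm, so $\mathbb E\|S\|^2\le3(d+K)\|w\|^2$.

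For $t<T_\varepsilon$, the conditional expected decrease of $\|x_t-x^*\|^2$ is therefore at least
$$\frac{\eta\varepsilon c_w}{2L}-3\eta^2(d+K)\|w\|^2=\frac{c_w^2\varepsilon^2}{48L^2(d+K)\|w\|^2}.$$
Summing over $t<T_\varepsilon$ and using $\|x_0-x^*\|\le R$ proves the bound.

For $w_k=K+1-2k$, we have $c_w=\binom K2\mathbb E|N_1-N_2|=K(K-1)/\sqrt\pi$ and $\|w\|^2=K(K^2-1)/3$. Hence $\|w\|^2/c_w^2\le\pi/K$. ∎

**Proof of Proposition 3.**

1. The function equals $\frac{x^2+1}2-\frac1\alpha\mathbb E\ln\cosh(\alpha xX_1)$. It is even, and its second derivative at the origin is $1-\alpha$.

2. Take $q(y)=\frac12e^{-|y|}$ and $p_\theta(y)=q(y)\mathbf 1\{y\le\theta\}$ for $\theta<0$. With $u=e^\theta/2$,
$$\mathbb E\hat Z_0^s=2^{1-s}u+(1-2^{1-s})u^2.$$
For $s>1$ both coefficients are positive, so the logarithm is strictly convex in $\theta$.

3. Let $q_c$ be the density of $\mathcal N(0,\operatorname{diag}(c)^2)$. By scaling,
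$$\mathcal L_K(e^{-\alpha\|\cdot\|},q_c)=\mathcal L_K(p,q_{\alpha c})-d\ln\alpha.$$
If concavity holds for a given $K$, then Eq. (10) shows that $\mathbb E\min_k\|Y_k\|$ is convex in $c$. If this happens for infinitely many $K$, then Eq. (11) shows that $q_c(0)^{-1/d}=\sqrt{2\pi}\,(c_1\cdots c_d)^{1/d}$ is convex in $c$. This is false for $d\ge2$. ∎
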